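\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\tv}{\mathsf{v}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Veff}{V_{\mathrm{eff}}}
\newcommand{\Vpre}{V_{\mathrm{pre}}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Eloo}{\mathcal{E}_{\mathrm{loo}}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cd}{\stackrel{d}{\to}}

\title{The Price of Stability in Cross-Prediction-Powered Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

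\begin{document}
\maketitle

\begin{abstract}
Cross-prediction fills in missing labels with models that are cross-fitted on the labeled data. Its theory assumes a stable learner, in which case the method behaves as if the model had been pre-trained. We determine how much further the same estimator can go without stability. For nonlinear targets, the best pre-trained model can leave nearly twice the efficient variance; for the median in a Gaussian linear model with $R^2\le 1/2$, no such model improves on the sample median. We show that cross-prediction can beat every pre-trained model. For any loss with bounded gradient, we construct an unstable learner whose imputation errors cancel across the $K$ folds, bringing the variance within $O(1/K)$ of the efficiency bound. This rate is exact: whenever pre-trained models fall short of the bound, every learner that treats its training points symmetrically has excess variance at least $c/K$, and no learner of any kind is efficient with a fixed number of folds. For quantiles, we give a data-driven version of the learner, a central limit theorem, and valid confidence sets.
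\end{abstract}

\section{Introduction}

When labels are expensive and features are cheap, it is natural to let a model supply the missing labels. Prediction-powered inference \cite{ppi} does this validly with a pre-trained model. Cross-prediction, due to Zrnic and Cand\`es \cite{zc}, needs no such model: it splits the labeled data into $K$ folds and checks on each fold a model trained on the others. The central limit theorem for the resulting estimator assumes that the learner is stable and that $K$ is constant. It concludes that the $K$ fitted models may be replaced by a single nonrandom one. On this account, the most that cross-fitting can do is imitate pre-training.

We ask whether that is really the limit. For the mean it is, because imputing the regression function already attains the semiparametric efficiency bound. For other targets, one imputed label can be too coarse. To estimate a quantile $\theta^*$ efficiently, for instance, one needs the probability that $Y\le\theta^*$ given the features, whereas an imputed label lies either below $\theta^*$ or above it. Every model therefore rounds a probability to zero or one, and the rounding errors add to the variance.

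Table~\ref{table:median} shows the consequences in the Gaussian simulation design of \cite{zc}, with the median as the target. The unlabeled data could remove a third of the variance, yet no stable learner removes any of it. An unstable learner does better with just two folds. It does not predict more accurately. Instead, each model uses the sampling noise in its training set to offset the errors that the other model makes on those same points.

\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
Method & Limiting variance & \\
\midrule
Classical inference & $1/4$ & \\
Best pre-trained model, or best stable learner & $1/4$ & Proposition~\ref{prop:pre}\\
Cross-prediction with $K=2$ and an unstable learner & $5/36+(\log 2)/12\approx 0.197$ & Proposition~\ref{prop:two}\\
Cross-prediction with $K$ folds and the best symmetric learner & $1/6+\Theta(1/K)$ & Corollary~\ref{cor:rate}\\
Efficiency bound & $1/6$ & \\
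\bottomrule
\end{tabular}
\caption{Variance of the normalized estimating equation for the median, in a Gaussian linear model with $R^2=1/2$ and abundant unlabeled data.}
\label{table:median}
\end{table}

Our main result is that the last two rows are typical. Consider any M-estimation problem with a bounded gradient and non-atomic features in which pre-trained models stay away from the efficiency bound. Then the smallest excess variance of cross-prediction over symmetric learners is of exact order $1/K$ (Theorems~\ref{thm:sym} and~\ref{thm:upper}). Without symmetry, the excess is still bounded away from zero for each fixed $K$ (Theorem~\ref{thm:all}). Thus each of the two hypotheses in \cite{zc}, stability and constant $K$, rules out efficiency by itself. Once both are dropped, the unmodified estimator comes arbitrarily close to it.

The general construction is allowed to know the data distribution, as are the pre-trained models it beats and the learners covered by our lower bounds. For quantiles we remove this knowledge and construct confidence sets (Theorem~\ref{thm:clt}).

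\section{Problem setup}

We observe i.i.d.\ pairs $Z_i=(X_i,Y_i)\sim\P$, $i\in[n]$, and independent features $\tilde X_1,\dots,\tilde X_N\sim\P_X$. Features and labels lie in standard Borel spaces, and a \emph{model} is a measurable map from the first to the second. The target $\theta^*$ minimizes $\E[\ell_\theta(X,Y)]$ for a convex loss $\ell_\theta$. Write
\[
\psi(x,y)=\nabla\ell_{\theta^*}(x,y)\in\R^d,\qquad \mu(x)=\E[\psi(X,Y)\mid X=x],
\]
with a fixed choice of subgradient for nonsmooth losses. We assume that $\E[\psi(X,Y)]=0$ and $\|\psi\|\le B$.

Let $I_1,\dots,I_K$ be folds of size $s=n/K$, and let $m=n-s$. A \emph{learner} produces models $f^{(1)},\dots,f^{(K)}$, where $f^{(j)}$ depends only on the $m$ labeled points outside $I_j$ and on random seeds. The cross-prediction estimator $\hat\theta^+$ of \cite{zc} minimizes
\[
L^+(\theta)=\frac1{KN}\sum_{j=1}^K\sum_{i=1}^N\ell_\theta(\tilde X_i,f^{(j)}(\tilde X_i))-\frac1n\sum_{j=1}^K\sum_{i\in I_j}\Big(\ell_\theta(X_i,f^{(j)}(X_i))-\ell_\theta(X_i,Y_i)\Big).
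\]
We call a learner \emph{symmetric} if every fold runs the same algorithm, possibly with a shared seed and i.i.d.\ private seeds, and if, given the shared seed, the law of its output does not depend on the order of the training points. Any algorithm that starts by privately shuffling its data is symmetric.

For a random vector $\xi$, let $\tv(\xi)=\E\|\xi-\E\xi\|^2$. We measure performance by
\[
V_n=n\,\tv\big(\nabla L^+(\theta^*)\big).
\]
The statistic $\nabla L^+(\theta^*)$ underlies both confidence sets in \cite{zc}. Our general results apply equally with $\psi$ multiplied by a fixed matrix, such as the inverse Hessian. They therefore transfer to $\hat\theta^+$, or to one of its coordinates, whenever $\hat\theta^+$ has the usual expansion in terms of $\nabla L^+(\theta^*)$.

There are two benchmarks:
\[
\Veff=\E\|\psi(X,Y)-\mu(X)\|^2,\qquad \Vpre=\inf_f\ \tv\big(\psi(X,Y)-\psi(X,f(X))\big).
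\]
The first is the efficiency bound when $n/N\to0$ \cite{rrz,xws}. The second is the best that prediction-powered inference can achieve with a pre-trained model and all $n$ labels. It is also the best variance that Theorem~2 of \cite{zc} can deliver. That theorem says that, for a stable learner with average model $\bar f(x)=\E[f^{(1)}(x)]$, the statistic $\sqrt n\,\nabla L^+(\theta^*)$ is asymptotically normal with covariance
\[
\tfrac nN\Var\big(\psi(X,\bar f(X))\big)+\Var\big(\psi(X,Y)-\psi(X,\bar f(X))\big).
\]
We call the gap between the benchmarks the \emph{price of stability}. By orthogonality, it equals
\begin{equation}\label{eq:price}
\Delta=\Vpre-\Veff=\inf_f\ \tv\big(\psi(X,f(X))-\mu(X)\big).
\end{equation}

\subsection{Related work}

\textbf{Prediction-powered inference.} Lee and Kim \cite{leekim} show that prediction-powered inference is efficient if $\psi(x,f(x))=\mu(x)$, and that cross-prediction is efficient for the mean with a consistent learner. We study the case in which no model comes close to satisfying this identity, even up to a constant. Power tuning \cite{ppipp} rescales the imputed gradient. For a quantile the rescaled gradient still takes two values, so a gap remains whenever $\mu(X)$ takes more than two. In that case our learner beats the tuned estimator too, for large $K$.

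\textbf{Efficient semi-supervised estimators.} The bound $\Veff$ is attained by estimators that replace the imputed gradient with an estimate of $\mu$ \cite{rrz,cdc,xws,jlz}; see also \cite{zzh} on distributional predictions. That plug-in imputation can be inefficient is known from this work, and an analyst who is free to change the estimator has the simpler route to efficiency. Our question is what can and cannot be achieved through the imputed labels alone. We know of no earlier lower bound above $\Veff$ that covers unstable learners, and of no earlier learner that goes below $\Vpre$.

\textbf{Theory of cross-validation.} Stability makes the dependence between folds negligible \cite{bayle}. Du et al.\ \cite{du} and Luo et al.\ \cite{luo} use the Hoeffding decomposition to find how much this dependence can \emph{increase} the variance for symmetric learners. The covariance expansion in our Lemma~\ref{lem:hoeffding} is the same one. We use it to study how much the dependence can \emph{decrease} the variance when the range of the predictions is constrained. Fava \cite{fava} derives normal limits with correlated folds from locality, which is also the mechanism behind Theorem~\ref{thm:clt}.

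\textbf{Balanced imputation.} Survey statisticians reduce imputation variance by drawing the imputed values jointly \cite{kk,cdh}. Our rule builds on this idea and on systematic sampling \cite{madow}. The new difficulty is that a cross-fitted model never sees the sample on which its errors must balance.

\textbf{Hat guessing and Boolean functions.} Coordinating decisions that each ignore one input is the subject of hat-guessing puzzles, which Aggarwal et al.\ \cite{auctions} use to round randomized auctions. Our modular sums are a standard device in such puzzles. Lemma~\ref{lem:bounded}, which says that bounded functions cannot be nearly linear, is in the spirit of \cite{fkn}.

\section{Beating the best pre-trained model}

We start with quantiles, where everything can be computed. Suppose that $\P(Y\le\theta^*)=q$, and let $p(x)=\P(Y\le\theta^*\mid X=x)$. Then $\psi(x,y)=\one\{y\le\theta^*\}-q$, the classical variance is $q(1-q)$, and
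\[
\Veff=\E[p(X)(1-p(X))],\qquad \Delta=\inf_A\Var\big(\one_A(X)-p(X)\big).
\]
In particular, $\Delta>0$ unless $p(X)$ is concentrated on two points. By the \emph{Gaussian design} we mean $Y=\beta_0+X^\top\beta+\xi$, where $X$ is standard normal, $\xi$ is independent centered Gaussian noise, and $R^2=\Var(X^\top\beta)/\Var(Y)$.

\begin{prop}[The best pre-trained model]\label{prop:pre}
\leavevmode
\begin{enumerate}
\item[(a)] In every problem $\Vpre\le2\Veff$, and the constant $2$ is sharp for the median.
\item[(b)] For a quantile with non-atomic $\P_X$, we have $\Vpre=q(1-q)$ if and only if $p(X)-q$ is dominated by $\mathrm{Unif}[-\frac12,\frac12]$ in the convex order. For the median in the Gaussian design, this happens exactly when $R^2\le1/2$.
\end{enumerate}
\end{prop}

Now take the median in the Gaussian design with $R^2=1/2$. Here $p(X)$ is uniform on $[0,1]$, so $\Veff=1/6$ and $\Vpre=1/4$. Set $t_0=1/2$ and $t_{k+1}=t_k+m^{-1}\log(1-t_k)$. For $m\ge2$, the intervals $J_k=(t_{k+1},t_k]$ partition $(0,1/2]$. Pair $J_k$ with its mirror image $J_k'=1-J_k$, and call an interval \emph{occupied} if it contains $p(X_i)$ for some training point. The \emph{partner rule} predicts $\theta^*-1$ at $x$ if
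\[
p(x)\in J_k\text{ and }J_k'\text{ is occupied},\qquad\text{or}\qquad p(x)\in J_k'\text{ and }J_k\text{ is not occupied},
\]
and it predicts $\theta^*+1$ otherwise.

\begin{prop}[Two folds]\label{prop:two}
With the partner rule, $K=2$, and $n/N\to0$, we have $V_n\to\frac5{36}+\frac{\log2}{12}$.
\end{prop}

The lengths are chosen so that the rule predicts below $\theta^*$ with probability about $p(x)$. Independent coin flips with these probabilities would give variance $1/3$. Under the partner rule, however, a point of the first fold in $J_k$ and a point of the second fold in $J_k'$ push each other's predictions in opposite directions. This cancellation closes $64\%$ of the gap between $\Vpre$ and $\Veff$.

\section{Lower bounds for general M-estimation}

To see how far cancellation can go, we isolate the term that the learner controls. Let $\E_X$ denote the expectation over a fresh feature $X$ only. For random functions $g=(g_1,\dots,g_K)$, with $g_j$ independent of fold $j$, put
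\[
\bar g_j=g_j-\E_X[g_j(X)],\qquad \cR_j=\sum_{i\in I_j}\bar g_j(X_i),\qquad \cE(g)=\frac1n\,\E\Big\|\sum_{j=1}^K\cR_j\Big\|^2 .
\]
Taking $g_j(x)=\psi(x,f^{(j)}(x))-\mu(x)$ to be the imputation error, we have (Lemma~\ref{lem:decomp})
\begin{equation}\label{eq:decomp}
\Veff+\cE(g)\ \le\ V_n\ \le\ \Veff+\cE(g)+B^2n/N .
\end{equation}
By \eqref{eq:price}, every learner satisfies $\E\|\bar g_j(X)\|^2\ge\Delta$. Hence $\cE(g)$ can fall below $\Delta$ only through negative correlation between folds.

\begin{theorem}[Lower bound for symmetric learners]\label{thm:sym}
Suppose that $\Delta>0$. There are $c>0$ and $n_0$, depending only on $(\Delta,B,d)$, such that for all $n\ge n_0$, all $N$, all $2\le K\le n/2$, and every symmetric learner,
\[
V_n\ge\Veff+c/K .
\]
\end{theorem}

Two facts drive the proof. A bounded error cannot be a linear statistic of the training set unless it is small, so it must contain interactions between training points. Moreover, two interacting points share a fold with probability about $1/K$, and then neither of their predictions can respond to the other.

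The framework of \cite{zc} also admits learners that are not symmetric. These may exploit the order of the data, or even use a different algorithm on each fold.

\begin{theorem}[No learner is efficient for fixed $K$]\label{thm:all}
Suppose that $\Delta>0$, and fix $K\ge2$. There are $c_K>0$ and $n_K$, depending only on $(\Delta,B,d,K)$, such that for all $n\ge n_K$, all $N$, and every learner,
\[
V_n\ge\Veff+c_K .
\]
\end{theorem}

For fixed $K$ and bounded $n/N$, the statistic $\sqrt n\,\nabla L^+(\theta^*)$ is a sum of boundedly many terms with bounded fourth moments. Both theorems therefore also bound the variance of any limit law.

\section{Attaining the lower bound}

\subsection{A balanced rounding rule}\label{sec:rule}

Our learner hashes points into small cells and rounds the probabilities within each cell jointly. The number of ones in a cell is an integer, so a fractional error is always left over. Large cells dilute this error, but they also make it likely that two points of a cell share a fold. To keep the cells small, we pass the leftover error to the unlabeled term of the estimator, where it cancels.

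Fix $\lambda\ge4$. Let each point $a$ carry a number $p_a\in[2/\lambda,1-2/\lambda]$ and two independent uniform \emph{tags} $U_a^0,U_a^1\in[0,1]$. For a finite set $A$ of points, write $p(A)=\sum_{a\in A}p_a$ and define
\begin{gather*}
S(A)=\Big(\sum_{a\in A}U_a^{|A|\bmod 2}\Big)\bmod 1,\qquad e(A)=\lfloor S(A)+p(A)\rfloor-p(A),\\
\pi_a(A)=p_a+\frac1\lambda\Big(e(A\setminus a)-\frac1{|A|-1}\sum_{a'\in A\setminus a}e(A\setminus a')\Big),
\end{gather*}
with $e(\emptyset)=0$, and $\pi_a(A)=p_a$ if $|A|=1$. List the points as $a_1,a_2,\dots$ in increasing order of the tag that is not used in $S(A)$, and set
\begin{equation}\label{eq:rule}
b_{a_r}(A)=\Big\lfloor S(A)+\sum_{k\le r}\pi_{a_k}(A)\Big\rfloor-\Big\lfloor S(A)+\sum_{k<r}\pi_{a_k}(A)\Big\rfloor .
\end{equation}
Lemma~\ref{lem:rule} shows that $b_a(A)\in\{0,1\}$ and that
\begin{equation}\label{eq:balance}
\sum_{a\in A}\big(b_a(A)-p_a\big)=e(A),\qquad \E\big[b_a(A)-p_a\mid\text{tags of }A\setminus a\big]=\frac{e(A\setminus a)}\lambda .
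\end{equation}
To predict at $x$, the learner adds $x$ to the training points in its cell and evaluates $b_x$. If cells hold $\lambda$ points on average, the second identity biases the predictions on unlabeled data by just enough to offset the first.

\subsection{General M-estimation}

By Carath\'eodory's theorem, $\mu(x)$ is a mixture of $d+1$ imputed gradients. We select one of them by applying the rule $d$ times, with fresh cells each time.

\begin{theorem}[Upper bound]\label{thm:upper}
Suppose that $\P_X$ is non-atomic and $n/N\to0$. For every $K\ge2$ there is a deterministic symmetric learner, depending on $\P$ and the loss, such that
\[
\limsup_n V_n\le\Veff+8^{d+2}B^2/K .
\]
If $Y$ takes $L<\infty$ values, then a single learner, depending on $\P$ but not on the loss, achieves $\limsup_nV_n\le\Veff+8^LB^2/K$ for all losses with bounded gradient simultaneously.
\end{theorem}

Together with Theorem~\ref{thm:sym}, this determines the rate.

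\begin{cor}[Exact rate]\label{cor:rate}
Suppose that $\Delta>0$, $\P_X$ is non-atomic, and $n/N\to0$. Then
\[
\inf_{\text{symmetric learners}}\ \limsup_nV_n=\Veff+\Theta(1/K).
\]
For all large $K$, this is strictly smaller than $\Vpre$.
\end{cor}

The constants in the two bounds are far apart, and we have not tried to optimize them. We also leave open how fast the best $c_K$ in Theorem~\ref{thm:all} decays.

\subsection{Example: inference for a quantile}

We now give a learner that does not know $\P$. Fix $K\ge2$ and $\eta\in(0,1/2]$. Suppose that a black-box method, trained outside fold $j$, returns an estimate $\hat p^{(j)}$ of $p$ with values in $[\eta,1-\eta]$. We require that, for some fixed function $\bar p$ and every $j$,
\begin{equation}\label{eq:base}
\E|\hat p^{(j)}(X)-\bar p(X)|\to0,\qquad \frac1m\sum_{i\notin I_j}\E|\hat p^{(j)}(X_i)-\bar p(X_i)|\to0 .
\end{equation}
No rate is needed, and $\bar p$ may differ from $p$.

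Let $M=\lfloor(m+1)\eta/2\rfloor$ and $\lambda=(m+1)/M$. Append to every record, labeled or not, an independent uniform cell index in $[M]$ and two tags. These are ignored by $\hat p^{(j)}$. Let $A_c$ be the set of labeled points in cell $c$, and let $\hat\theta^{(j)}$ be the sample quantile outside fold $j$. For $x$ in cell $c$, define
\[
\hat u_j(x)=b_x\big((A_c\setminus I_j)\cup\{x\}\big),\qquad f^{(j)}(x)=\hat\theta^{(j)}+1-2\hat u_j(x),
\]
where the rule is run with $p_a=\hat p^{(j)}(X_a)$. Write $\hat e_j$ for the corresponding function $e$. A variance estimate must account for the cancellation between folds, so we use
\begin{gather*}
\hat W_c=\sum_{j=1}^K\Big(\sum_{i\in A_c\cap I_j}\big(\hat u_j(X_i)-\hat p^{(j)}(X_i)\big)-\frac s{m+1}\,\hat e_j(A_c\setminus I_j)\Big),\\
\hat V=\widehat{\Var}\Big(\one\{Y_i\le\hat\theta^+\}-\hat p^{(j)}(X_i):\ i\in I_j,\ j\in[K]\Big)+\frac1n\sum_{c=1}^M\hat W_c^2 .
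\end{gather*}

\begin{theorem}[CLT with an unstable learner]\label{thm:clt}
Assume \eqref{eq:base} and $n/N\to0$, and suppose that $Y$ has a density $\varphi$ that is continuous and positive at $\theta^*$. Then
\[
\sqrt n\,\nabla L^+(\theta^*)\cd\mathcal N(0,V),\qquad \sqrt n\,(\hat\theta^+-\theta^*)\cd\mathcal N\big(0,V/\varphi(\theta^*)^2\big),\qquad \hat V\stackrel p\to V,
\]
where
\[
V=\Veff+\Var\big(\bar p(X)-p(X)\big)+\omega,\qquad 0\le\omega\le\frac2{\eta(K-1)} .
\]
If $V>0$, the set $\{\theta:|\nabla L^+(\theta)|\le z_{1-\alpha/2}(\hat V/n)^{1/2}\}$ has asymptotic coverage $1-\alpha$.
\end{theorem}

If $p$ takes values in $[\eta,1-\eta]$ and is estimated consistently, the excess variance has the optimal order $1/K$. For arbitrary $p$, clipping a consistent estimate at $\eta\asymp K^{-1/3}$ gives an excess of $O(K^{-2/3})$.

\appendix
\section{Proofs}

\subsection{Two variance formulas}

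\begin{lemma}\label{lem:decomp}
Inequality \eqref{eq:decomp} holds for every learner. Moreover, $\sqrt{\cE(\cdot)}$ is a seminorm, and
\begin{equation}\label{eq:crude}
\cE(g)\le K\max_j\E\|g_j(X)\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
Let $\tilde\psi(x)=\frac1K\sum_j\psi(x,f^{(j)}(x))$. Since $\E[\mu(X)]=0$,
\[
\nabla L^+(\theta^*)=\frac1n\sum_{i=1}^n\big(\psi(Z_i)-\mu(X_i)\big)-\frac1n\sum_{j=1}^K\cR_j+\frac1N\sum_{i=1}^N\big(\tilde\psi(\tilde X_i)-\E_X[\tilde\psi(X)]\big).
\]
Given the labeled data and the seeds, the last term is centered and has second moment at most $B^2/N$. The first two terms are orthogonal. Indeed, for $i\in I_j$, the inner product of $\bar g_j(X_i)$ with $\psi(Z_{i'})-\mu(X_{i'})$ integrates to zero over $Z_i$ if $i'\ne i$, and over $Y_i$ if $i'=i$. This gives \eqref{eq:decomp}. Finally, $\sum_j\cR_j$ is linear in $g$, and \eqref{eq:crude} follows from $\E\|\cR_j\|^2\le s\,\E\|g_j(X)\|^2$ and the triangle inequality.
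\end{proof}

Now suppose that $g_j(x)=g(x;Z_{[n]\setminus I_j})$, where $g(x;\cD)$ is bounded and symmetric in the $m$ points of $\cD$. Let $\Eloo(g)$ be the value of $\cE(g)$ for a sample of $m+1$ points with folds of size one. Define the \emph{total influence}
\[
\cI(g)=\frac m2\,\E\|g(X;\cD)-g(X;\cD')\|^2,
\]
where $\cD'$ is $\cD$ with one point resampled. Write the Hoeffding decomposition \cite{es} as $\bar g(x;Z_{[m]})=\sum_{T\subseteq[m]}h_{|T|}(x;Z_T)$. Each $h_k$ integrates to zero in every argument, including $x$. Put
\[
w_k=\binom mk\E\|h_k\|^2,\qquad r_k=\binom mk\frac1{k+1}\,\E\Big\|\sum_{i=0}^kh_k\big(X_i;Z_{\{0,\dots,k\}\setminus i}\big)\Big\|^2 .
\]

\begin{lemma}\label{lem:hoeffding}
Let $\gamma_0=1$ and $\gamma_k=\binom{m-s}{k-1}\big/\binom{m-1}{k-1}$ for $1\le k\le m$. Then
\begin{equation}\label{eq:exact}
\cE(g)=\sum_{k=0}^m\big((1-\gamma_k)w_k+\gamma_kr_k\big).
\end{equation}
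Consequently, if $s\ge2$,
\begin{equation}\label{eq:sandwich}
w_0+\frac1{2K}\sum_{k\ge2}w_k\ \le\ \cE(g)\ \le\ \Eloo(g)+\frac{\cI(g)}{K-1}.
\end{equation}
\end{lemma}

\begin{proof}
For $k\ge1$, let $\kappa_k=\E\langle h_k(X_0;Z_1,Z_2,\dots,Z_k),h_k(X_1;Z_0,Z_2,\dots,Z_k)\rangle$. Expanding the square gives $r_k=w_k+m\binom{m-1}{k-1}\kappa_k$, and clearly $r_0=w_0$.

The terms $h_{|T|}(X_i;Z_T)$ and $h_{|T'|}(X_{i'};Z_{T'})$ of $\sum_j\cR_j$ are orthogonal unless $T\cup\{i\}=T'\cup\{i'\}$. For $i\ne i'$, this forces $i$ and $i'$ to lie in different folds and the remaining indices to lie outside both folds. There are $nm$ such ordered pairs $(i,i')$, and each leaves $m-s$ indices available. Hence
\[
\cE(g)=\sum_{k\ge0}w_k+m\sum_{k\ge1}\binom{m-s}{k-1}\kappa_k=\sum_{k\ge0}\big(w_k+\gamma_k(r_k-w_k)\big),
\]
which is \eqref{eq:exact}. The case $s=1$ shows that $\Eloo(g)=\sum_kr_k$.

Next, $1-\gamma_k$ is the probability that a random $(k-1)$-subset of $m-1$ elements meets a fixed set of $s-1$ elements. So $\gamma_1=1$, and for $k\ge2$,
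\[
\frac1{2K}\le\frac{s-1}{m-1}\le1-\gamma_k\le(k-1)\frac{s-1}{m-1}\le\frac k{K-1}.
\]
Both bounds follow, because $r_k\ge0$ and $\sum_kkw_k=\cI(\bar g)\le\cI(g)$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:pre} (best pre-trained model)}

The factor of two is the argument of Cover and Hart \cite{ch}. Choose a measurable $F$ such that $F(x,U)$ has the law of $Y$ given $X=x$ when $U$ is uniform. Then $\int_0^1\E\|\psi(X,F(X,u))-\mu(X)\|^2\,du=\Veff$. Some model $F(\cdot,u)$ therefore witnesses $\Delta\le\Veff$.

For a quantile, let $A=\{x:f(x)\le\theta^*\}$ and $a=\P_X(A)$. Then
\[
\Var\big(\one\{Y\le\theta^*\}-\one_A(X)\big)=q(1-q)+a(1-a)-2\,\E[(p(X)-q)\one_A(X)].
\]
Let $G^{-1}$ be the quantile function of $p(X)-q$. Since $\P_X$ is non-atomic, optimizing over $A$ for each $a$ gives
\begin{equation}\label{eq:vpre}
\Vpre=q(1-q)+\min_{0\le a\le1}\Big\{a(1-a)-2\int_{1-a}^1G^{-1}(t)\,dt\Big\}.
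\end{equation}
For $\mathrm{Unif}[-\frac12,\frac12]$, the integral equals $a(1-a)/2$. Between centered laws, the convex order is equivalent to the ordering of these integrals for all $a$ \cite[Section~3.A]{ss}. This proves the criterion in (b).

In the Gaussian design with $R^2<1$, we have $p(X)=\Phi(\rho\zeta)$, where $\zeta$ is standard normal and $\rho^2=R^2/(1-R^2)$. If $\rho\le1$, then $|p(X)-\frac12|\le|\Phi(\zeta)-\frac12|$. Both $p(X)-\frac12$ and $\Phi(\zeta)-\frac12$ are symmetric, so the convex order holds. If $R^2>1/2$, then $\Var(p(X))>1/12$, so it fails.

For sharpness in (a), let $p(X)=1/2$ with probability $\epsilon$, and let $p(X)$ be $0$ or $1$ with probability $a_0=(1-\epsilon)/2$ each. Then $\Veff=\epsilon/4$. The expression in braces in \eqref{eq:vpre} is $a(1-a)-\min(a,1-a,a_0)$, with minimum $-a_0^2$. Thus $\Vpre=(2-\epsilon)\Veff$. \qed

\subsection{Proof of Proposition~\ref{prop:two} (two folds)}

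Let $u(x)=\one\{f(x)\le\theta^*\}$, so that $g=u-p$. Since $m|J_k|=-\log(1-t_k)<1$, we have $\E[u(x)]\to p(x)$ uniformly. Resampling one training point changes $\E_X[u(X)]$ by at most $2/m$, so $\E_X[g(X)]\to0$ in $L^2$ by the Efron--Stein inequality. Therefore $\sum_kw_k=\E[\bar g(X)^2]\to\E[p(X)(1-p(X))]=1/6$.

Let $\rho_k=(1-|J_k|)^{m-1}$. Up to a function of $x$ alone, $\E[u(x)\mid X_1=x']$ equals
\[
a(x,x')=\sum_k\rho_k\Big(\one\{p(x)\in J_k,\ p(x')\in J_k'\}-\one\{p(x)\in J_k',\ p(x')\in J_k\}\Big).
\]
So $h_1$ is obtained by centering $a$ in both arguments. It is antisymmetric, which gives $r_1=0$. The marginals of $a$ are $O(1/m)$, and $\rho_k-(1-t_k)\to0$ uniformly. Hence
\[
w_1=2\sum_k\rho_k^2\,m|J_k|^2+O(1/m)\ \to\ 2\int_0^{1/2}(1-t)^2\log\frac1{1-t}\,dt=\frac7{36}-\frac{\log2}{12}.
\]
When $K=2$, we have $\gamma_k=0$ for $k\ge2$, so \eqref{eq:exact} gives $\cE(g)=\sum_kw_k-w_1$. By \eqref{eq:decomp}, $V_n\to\frac16+\frac16-\frac7{36}+\frac{\log2}{12}$. \qed

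\subsection{Proof of Theorem~\ref{thm:sym} (symmetric learners)}

For functions of $t$ i.i.d.\ variables, let $\Pi$ be the orthogonal projection onto the statistics $\sum_{i=1}^th(Z_i)$ with $\E[h(Z)]=0$. We write $\|\cdot\|_2$ for the $L^2$ norm.

\begin{lemma}\label{lem:bounded}
Let $\epsilon\in(0,1)$, $r=\lceil16/\epsilon^2\rceil$, and $C(\epsilon)=(112r/\epsilon^2)^{r/2}$. If $t\ge r$ and $|\phi(Z_1,\dots,Z_t)|\le1$, then
\[
\|\phi\|_2\le\epsilon+C(\epsilon)\,\|\phi-\Pi\phi\|_2 .
\]
\end{lemma}

\begin{proof}
If $\|\Pi\phi\|_2\le\epsilon$, use the triangle inequality. Otherwise, it suffices to show that $\|\phi-\Pi\phi\|_2\ge1/C(\epsilon)$.

We have $\Pi\phi=\sum_ih(Z_i)$ with $h(z)=\frac1t\sum_i(\E[\phi\mid Z_i=z]-\E\phi)$, so $|h|\le2$. Take $r$ disjoint blocks of $\lfloor t/r\rfloor$ indices, and let $T_1,\dots,T_r$ be the sums of $h(Z_i)$ over the blocks. These are i.i.d.\ and centered, with variance $\sigma^2\in[\epsilon^2/(2r),1]$. Also $\E[T_1^4]\le3\sigma^4+4\sigma^2\le7\sigma^2$. The Paley--Zygmund inequality gives $\P(T_1^2\ge\sigma^2/2)\ge\sigma^2/28$. Replacing $\phi$ by $-\phi$ if necessary, we get $\P(T_1\ge\sigma/\sqrt2)\ge\epsilon^2/(112r)$.

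Thus, with probability at least $C(\epsilon)^{-2}$,
\[
\sum_{l=1}^rT_l\ge r\sigma/\sqrt2\ge\epsilon\sqrt r/2\ge2 .
\]
On this event $\E[\Pi\phi-\phi\mid\text{the blocks}]\ge1$. Jensen's inequality completes the proof.
\end{proof}

We now prove the theorem. Condition on the shared seed. Write $\bar g_j=\tilde g_j+\nu_j$, where $\tilde g_j$ is the average of $\bar g_j$ over the private seed. Then $\tilde g$ is symmetric in the training points, centered in $x$, and bounded by $4B$. Let $w_k$ be its Hoeffding weights, and let $\tau^2=\E\|\nu_1(X)\|^2$. The private seeds are independent, so $\cE(g)=\tau^2+\cE(\tilde g)$. By \eqref{eq:sandwich},
\[
\cE(g)\ge\frac1{2K}\Big(\tau^2+\sum_{k\ne1}w_k\Big).
\]
Set $\epsilon^2=\Delta/(64dB^2)$ and $n_0=2\lceil16/\epsilon^2\rceil$, and recall that $m\ge n/2$. Apply Lemma~\ref{lem:bounded} to each coordinate of $\tilde g(x;\cdot)/(4B)$. Squaring, summing over coordinates, and integrating over $x$, we get
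\[
\E\|\tilde g(X)\|^2\le32dB^2\epsilon^2+2C(\epsilon)^2\sum_{k\ne1}w_k .
\]
On the other hand, \eqref{eq:price} gives $\Delta\le\E\|\bar g_1(X)\|^2=\tau^2+\E\|\tilde g(X)\|^2$. Combining the three bounds yields $\cE(g)\ge\Delta/(8C(\epsilon)^2K)$. Average over the shared seed and apply \eqref{eq:decomp}. \qed

\subsection{Proof of Theorem~\ref{thm:all} (arbitrary learners)}

Condition on all seeds. Let $\Pi_k$ be the projection $\Pi$ acting on the variables of fold $k$, with the other folds held fixed. These projections commute, and $\Pi_k\cR_k=\cR_k$. Hence the projection $Q=\prod_{k=2}^K(I-\Pi_k)$ annihilates $\cR_2,\dots,\cR_K$. Since $Q$ does not act on the first fold, $Q\cR_1=\sum_{i\in I_1}(Q\bar g_1)(X_i)$, and $Q\bar g_1$ is centered in $x$. Therefore
\begin{equation}\label{eq:Q}
\cE(g)\ge\frac1n\,\E\|Q\cR_1\|^2=\frac1K\,\E\|(Q\bar g_1)(X)\|^2 .
\end{equation}

We would like to apply Lemma~\ref{lem:bounded} one fold at a time, but $I-\Pi_k$ has no useful bound in the supremum norm. We use a substitute that does. Let $N_k$ be the Markov operator that permutes fold $k$ uniformly at random and resamples each of its points independently with probability $1/2$. It multiplies symmetric functions of Hoeffding degree $l$ in that fold by $2^{-l}$, and it annihilates the orthogonal complement of the symmetric functions. So $\Gamma_k=I-2N_k$ vanishes on the range of $\Pi_k$, and its other eigenvalues have modulus in $[\frac12,1]$. This gives
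\[
\tfrac12\|(I-\Pi_k)\phi\|_2\le\|\Gamma_k\phi\|_2\le\|(I-\Pi_k)\phi\|_2,\qquad\|\Gamma_k\phi\|_\infty\le3\|\phi\|_\infty .
\]
Applying Lemma~\ref{lem:bounded} conditionally on the other folds, and then Minkowski's inequality, we obtain for $s\ge\lceil16/\delta^2\rceil$ that
\begin{equation}\label{eq:onefold}
\|\phi\|_2\le\delta\|\phi\|_\infty+2C(\delta)\|\Gamma_k\phi\|_2 .
\end{equation}

We claim that for all $2\le k\le K$ and $\epsilon\in(0,1)$ there is a constant $C_k(\epsilon)\ge1$ such that, once $s$ exceeds a threshold depending only on $k$ and $\epsilon$,
\[
\|\phi\|_2\le\epsilon+C_k(\epsilon)\,\|\Gamma_k\cdots\Gamma_2\phi\|_2\qquad\text{whenever }\|\phi\|_\infty\le1 .
\]
The case $k=2$ is \eqref{eq:onefold}. To pass from $k$ to $k+1$, use the claim with $\epsilon/2$. Then apply \eqref{eq:onefold} on fold $k+1$ to $\Gamma_k\cdots\Gamma_2\phi$, which is bounded by $3^{k-1}$, with $\delta=\epsilon/(2\cdot3^{k-1}C_k(\epsilon/2))$.

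The $\Gamma_k$ are commuting contractions with $\Gamma_k=\Gamma_k(I-\Pi_k)$, so $\|\Gamma_K\cdots\Gamma_2\phi\|_2\le\|Q\phi\|_2$. Apply the claim with $k=K$ and $\epsilon^2=\Delta/(64dB^2)$ to each coordinate of $\bar g_1(x)/(4B)$. As before,
\[
\Delta\le\E\|\bar g_1(X)\|^2\le\Delta/2+2C_K(\epsilon)^2\,\E\|(Q\bar g_1)(X)\|^2 .
\]
By \eqref{eq:Q} and \eqref{eq:decomp}, the theorem holds with $c_K=\Delta/(4KC_K(\epsilon)^2)$. \qed

\subsection{Proof of Theorem~\ref{thm:upper} (upper bound)}

\begin{lemma}\label{lem:rule}
Fix the numbers $p_a$. Then $|e(A)|<1$, $b_a(A)\in\{0,1\}$, and \eqref{eq:balance} holds. Moreover, $\E[e(A)\mid\text{tags of }A\setminus a]=0$ for every $a\in A$. In particular, $\E[b_a(A)]=p_a$.
\end{lemma}

\begin{proof}
Since $S(A)\in[0,1)$, we have $|e(A)|<1$. So $|\pi_a(A)-p_a|\le2/\lambda$ and $\pi_a(A)\in[0,1]$, which makes $b_a(A)$ binary. The corrections in $\pi_a(A)$ sum to zero over $a\in A$. Hence \eqref{eq:rule} telescopes to $\sum_ab_a(A)=\lfloor S(A)+p(A)\rfloor$, which is the first identity.

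Condition on all tags except $U_a^{|A|\bmod2}$. Then $S(A)$ is uniform. The ordering and all the $\pi_{a'}(A)$ are fixed, because they involve only tags of the other parity. As $\E\lfloor S+t\rfloor=t$ for uniform $S$, the conditional means of $e(A)$ and $b_a(A)$ are $0$ and $\pi_a(A)$. Now integrate over the other tag of $a$. This leaves $e(A\setminus a)$ unchanged. For $a'\ne a$, the set $A\setminus a'$ contains $a$, so $e(A\setminus a')$ integrates to zero by what we just proved. The second identity follows.
\end{proof}

We construct the learner and then bound the two terms on the right of \eqref{eq:sandwich}.

\paragraph{Reduction to finitely many strata.} Let $\epsilon=B/K$. Partition the ball of radius $B$ into finitely many pieces of diameter at most $\epsilon$, and mark one point in each. Each $x$ determines a vector of conditional probabilities that $\psi(x,Y)$ falls in each piece. Partition the feature space into finitely many \emph{strata} on which this vector has constant support and varies by at most $\epsilon/B$ in $\ell_1$. We ignore null strata.

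Fix a stratum, and apply Carath\'eodory's theorem to the probability vector of one of its members. We obtain marked points $v_0,\dots,v_d$, from pieces in the support, and weights $\alpha_0,\dots,\alpha_d$, such that $\bar v=\sum_l\alpha_lv_l$ is within $2\epsilon$ of $\mu(x)$ throughout the stratum. We index them so that $\alpha_0$ is largest. There are models $f_l$ with $\|\psi(x,f_l(x))-v_l\|\le\epsilon$ for almost every $x$ in the stratum. To see this, represent the law of $Y$, given $X=x$ and given that $\psi(x,Y)$ lies in the piece of $v_l$, as $F(x,U)$, and fix a value of $U$ by Fubini's theorem.

The learner will predict $f_J(x)$ for an index $J=J(x;\cD)$. Its error $g$ is within $3\epsilon$ of $v_J-\bar v$, so \eqref{eq:crude} gives
\begin{equation}\label{eq:reduce}
\sqrt{\cE(g)}\le\sqrt{\cE(v_J-\bar v)}+3B/\sqrt K .
\end{equation}

\paragraph{The learner.} Since $\P_X$ is non-atomic, there are $3d$ measurable functions of $X$ that are i.i.d.\ uniform given the stratum. For each \emph{stage} $l=1,\dots,d$, they supply every point with a cell index and two tags.

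Add the query $x$ to the training features, and declare all $m+1$ points \emph{active}. Run the stages separately in each stratum, skipping those with $\alpha_l=0$. At stage $l$, set
\[
p_l=\frac{\alpha_l}{\alpha_0+\alpha_l+\dots+\alpha_d}\le\frac12,\quad\beta=\P_X(\text{stratum})\prod_{k<l}(1-p_k),\quad M=\Big\lfloor\frac{(m+1)\beta p_l}2\Big\rfloor,\quad\lambda=\frac{(m+1)\beta}M .
\]
Thus $\lambda p_l\ge2$ and $\lambda p_l\to2$. Assign the points of the stratum uniformly to $M$ cells, and let $A_c$ be the set of active points in cell $c$. Apply \eqref{eq:rule} to each $A_c$ with $p_a\equiv p_l$. Points with $b_a=1$ \emph{retire} with index $l$. Points still active after the last stage get index $0$. Let $J(x;\cD)$ be the index of the query. This is symmetric in $\cD$. Moreover, on a sample of $m+1$ points, the leave-one-out index of each point is the one it receives in this joint procedure.

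Fix a stratum. Let $\tau^l$ indicate that a point lies in it and is active before stage $l$, and let $b^l$ indicate that the point retires there at stage $l$. By Lemma~\ref{lem:rule} and induction, $\E[\tau^l]=\beta$. Define $\bar v_{d+1}=v_0$ and $\bar v_l=p_lv_l+(1-p_l)\bar v_{l+1}$, so that $\bar v_1=\bar v$. Telescoping gives, on the stratum,
\begin{equation}\label{eq:telescope}
v_J-\bar v=\sum_{l=1}^d(b^l-p_l\tau^l)(v_l-\bar v_{l+1}).
\end{equation}

\paragraph{Locality.} Implied constants may now depend on $d$, the strata, and the weights. Join two points, active or not, if they share a cell at some stage. By induction on the stages, the status of a point (active, or retired with a given index) depends only on the points within graph distance $d$. Every cell has probability $O(1/m)$. Outside an event of superpolynomially small probability, every cell therefore holds at most $\log m$ points, and every ball of radius $d$ holds $O(\log^dm)$.

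Resample one point, and let $D_l$ be one plus the number of other points whose status before stage $l$ changes. Then
\begin{equation}\label{eq:local}
\|D_l\|_2=O(\log^dm),\qquad\Big\|\frac1{m+1}\sum_{i=1}^{m+1}\tau_i^l-\beta\Big\|_2+\big\|\E_X[\tau^l(X;\cD)]-\beta\big\|_2=O\Big(\frac{\log^dm}{\sqrt m}\Big).
\end{equation}
The first bound is immediate, and the second follows from the Efron--Stein inequality. Indeed, resampling a point changes $\sum_i\tau^l_i$ by at most $D_l$. It changes $\tau^l(x;\cD)$ only if $x$ shares a cell with a point within distance $d$ of the old or new point. Outside the exceptional event, such $x$ have $\P_X$-mass $O(\log^dm/m)$.

\paragraph{The leave-one-out term.} Fix a stratum and a stage, and drop the index $l$. Let $\cF$ be generated by the strata of the $m+1$ points and by their cells and tags at earlier stages. By \eqref{eq:balance},
\[
\sum_i(b_i-p\tau_i)=G,\qquad\text{where }G=\sum_ce(A_c).
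\]
Given $\cF$ and the current cell indices, the $e(A_c)$ are independent and centered. So $\E[G^2\mid\cF]\le M$.

Let $\E_i$ integrate over point $i$, and let primes refer to the sample in which this point is resampled. Integrating first over its current cell index and tags, and using \eqref{eq:balance},
\[
\E_i[b_i-p\tau_i]=\frac1{M\lambda}\,\E\Big[\tau_i'\sum_ce(A_c'\setminus i)\ \Big|\ \text{original sample}\Big].
\]
The inner sum differs from $G$ by at most $2D_l$, because at most $D_l$ cells are affected. Since $M\lambda=(m+1)\beta$,
\[
\sum_i\big(b_i-p\tau_i-\E_i[b_i-p\tau_i]\big)=G\Big(1-\frac1{(m+1)\beta}\sum_i\E_i[\tau_i]\Big)+\xi,\qquad\|\xi\|_2\le\frac2\beta\|D_l\|_2 .
\]
The factor multiplying $G$ is $\cF$-measurable, and it tends to zero in $L^2$ by \eqref{eq:local}. The left side thus has second moment $o(m)$. In other words, $\Eloo(b-p\tau)\to0$. Summing \eqref{eq:telescope} over the finitely many strata gives $\Eloo(v_J-\bar v)\to0$.

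\paragraph{The influence term.} We bound $\E[D_l]$ recursively, starting from $D_1=1$. Call a point \emph{special} at stage $l$ if it is the old point, the new point, or one of the $D_l-1$ points whose status has changed. At most $D_l+1$ cells contain a special point. All other cells give the same outcome in both samples. A further point can change status only if it lies in a special cell and retires in one of the two samples.

A cell retires at most $p_l|A_c|+1$ points. Condition on the earlier stages in both samples and on the cell indices of the special points. The other active points fall into the cells of their strata uniformly. In either sample, the expected number of retirements in special cells is therefore at most
\[
(D_l+1)(1+\Lambda)+\frac{D_l}2,\qquad\text{where }\Lambda=\max_{\text{strata}}\frac{p_l}M\sum_i\tau_i^l .
\]
By \eqref{eq:local} and the Cauchy--Schwarz inequality, $\E[(D_l+1)\Lambda]\le2\E[D_l+1]+o(1)$. Adding the two samples, we get $\E[D_{l+1}]\le8\E[D_l]+6+o(1)$. Hence $\E[D_{d+1}]\le2\cdot8^d+o(1)$. By exchangeability, $m\,\P(J(X;\cD)\ne J(X;\cD'))=\E[D_{d+1}]-1$. It follows that $\cI(v_J-\bar v)\le4\cdot8^dB^2+o(1)$.

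\paragraph{Conclusion.} By \eqref{eq:sandwich},
\begin{equation}\label{eq:step}
\limsup_n\cE(v_J-\bar v)\le\frac{4\cdot8^dB^2}{K-1}\le\frac{8^{d+1}B^2}K .
\end{equation}
The first claim follows from \eqref{eq:reduce} and \eqref{eq:decomp}.

If $Y$ takes $L$ values, run $L-1$ stages, and let the $f_l$ be the constant models, ordered in each stratum so that the most likely label comes first. Let $\alpha_l$ be the label probabilities in the stratum, and let $v_l$ be the stratum average of $\psi(X,f_l(X))$. Neither $J$ nor the scalar functions $b^l-p_l\tau^l$ depend on the loss. Take the strata from a refining sequence of finite partitions that generates the Borel $\sigma$-field. Refine slowly enough with $n$ that the $o(1)$ terms above, summed over strata, still vanish. Then \eqref{eq:step} holds with $d+1$ replaced by $L$, for every loss. By martingale convergence, $g-(v_J-\bar v)\to0$ in $L^2$. Now \eqref{eq:crude} and \eqref{eq:decomp} give the second claim. \qed

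\subsection{Proof of Theorem~\ref{thm:clt} (CLT with an unstable learner)}

Let $u_j$ and $W_c$ be the versions of $\hat u_j$ and $\hat W_c$ that use $\bar p$ in place of $\hat p^{(j)}$. Both $|W_c|$ and $|\hat W_c|$ are at most $|A_c|+2$. The counts $|A_1\cap I_j|$ converge to independent Poisson variables, and all their moments are bounded.

\paragraph{Removing the estimation error.} Fix a finite set of points, and run the rule with $p_a=\bar p(X_a)$ and $\lambda=2/\eta$. Apart from $e(\emptyset)=0$, every floor is evaluated at a uniform variable plus an independent quantity, so almost surely not at an integer. Hence, almost surely, the $b_a$ are locally constant and $e$ is continuous as functions of $((p_a),\lambda)$ at this point.

Given the counts, the features and tags in cell $1$ have a law that does not depend on $n$. The cell indices are independent of $\hat p^{(j)}$ and of the original records, so \eqref{eq:base} gives $\E\sum_{i\in A_1}|\hat p^{(j)}(X_i)-\bar p(X_i)|\to0$. The same holds for a query point, and $\lambda\to2/\eta$. By continuity, domination, and the symmetry between cells,
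\begin{equation}\label{eq:continuity}
\P\big(\hat u_j(X)\ne u_j(X)\big)\to0,\qquad\E|\hat W_1^2-W_1^2|\to0,\qquad\frac Mn\,\E[W_1^2]\to\omega
\end{equation}
for some $\omega\ge0$.

\paragraph{The gradient.} Let $F_n$ be the empirical distribution function of the labels. Let $\delta_j$ be the average of $\hat u_j$ over the unlabeled data minus its average over fold $j$, so that $\delta_j=O_P(n^{-1/2})$. The right derivative of $L^+$ is
\begin{equation}\label{eq:grad}
\nabla L^+(\theta)=F_n(\theta)-q+\frac1K\sum_{j=1}^K\delta_j\,\one\{\hat\theta^{(j)}-1\le\theta<\hat\theta^{(j)}+1\}.
\end{equation}
With probability tending to one, all the indicators equal one for $|\theta-\theta^*|\le1/2$. By \eqref{eq:crude} and \eqref{eq:continuity}, we may replace $\hat u_j$ with $u_j$ at a cost of $o_P(n^{-1/2})$. By \eqref{eq:balance}, $\E_X[u_j(X)-\bar p(X)]=\frac1{m+1}\sum_ce(A_c\setminus I_j)$. Writing $\zeta_i=\one\{Y_i\le\theta^*\}-\bar p(X_i)$ and using $n/N\to0$, we obtain
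\[
\sqrt n\,\nabla L^+(\theta^*)=\frac1{\sqrt n}\sum_{i=1}^n(\zeta_i-\E\zeta_i)-\frac1{\sqrt n}\sum_{c=1}^MW_c+o_P(1).
\]

Let $\cG$ be generated by the original labeled records and their cell indices. The first sum is $\cG$-measurable and asymptotically normal, with variance $\Veff+\Var(\bar p(X)-p(X))$. Given $\cG$, the $W_c$ are independent, and they are centered by Lemma~\ref{lem:rule}. Resampling one record together with its cell index affects at most two cells. So $\frac1n\sum_c\E[W_c^2\mid\cG]$ has variance $O(1/n)$ by the Efron--Stein inequality, and it converges to $\omega$ in probability. Also $n^{-2}\sum_c\E[W_c^4]\to0$. By Lyapunov's theorem applied conditionally on $\cG$, the second sum converges to $\mathcal N(0,\omega)$, independently of the first. This proves the first limit.

\paragraph{The bound on $\omega$.} Since the $W_c$ are orthogonal, $\omega=\lim_n\cE(u-\bar p)$, and we can apply \eqref{eq:sandwich}. On a sample of $m+1$ points, \eqref{eq:balance} shows that the leave-one-out sum equals
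\[
\sum_ce(A_c)-\frac1{m+1}\sum_{i=1}^{m+1}\sum_ce(A_c\setminus i).
\]
This is at most $2$ in absolute value, so $\Eloo(u-\bar p)\to0$. Resampling a training point affects $u(X)$ only if the old or new point lies in the cell of $X$, which has probability at most $2/M$. Hence $\cI(u-\bar p)\le m/M\to2/\eta$, as required.

\paragraph{The estimator and the confidence set.} The function $L^+$ is piecewise linear and coercive, so it has a minimizer. At any minimizer, the left derivative is nonpositive and the right derivative is nonnegative. By \eqref{eq:grad}, $F_n(\hat\theta^+)=q+O_P(n^{-1/2})$, so $\hat\theta^+$ is consistent. Using \eqref{eq:grad} again,
\[
F_n(\hat\theta^+)-F_n(\theta^*)=-\nabla L^+(\theta^*)+O_P(1/n).
\]
By asymptotic equicontinuity of the empirical process, the left side equals $(\varphi(\theta^*)+o_P(1))(\hat\theta^+-\theta^*)+o_P(n^{-1/2})$. This gives the second limit.

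Finally, the first term of $\hat V$ converges to $\Var(\zeta_1)$, by \eqref{eq:base} and the consistency of $\hat\theta^+$. The second converges to $\omega$, by \eqref{eq:continuity} and the conditional second- and fourth-moment bounds above. The coverage statement follows from Slutsky's theorem. \qed

\end{document}
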